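# Deciding the K-dimension of halfspaces on a given list of examples is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schaefer proved that deciding the K-dimension (Littlestone dimension) of a concept class given by a circuit is **PSPACE**-complete. We show that the hardness persists for standard concept classes restricted to a list of examples that is part of the input. It holds for halfspaces on Boolean vectors with two ones each, monotone disjunctions, rankings, and the ideals of a partial order of height three. In each case an optimal deterministic learner is **PSPACE**-hard. The numbers two and three cannot be lowered unless **P** = **PSPACE**. We also classify the problem for classes defined by existentially quantified conjunctions over any fixed finite set of Boolean relations: it is in **P**, **NP**-complete, or **PSPACE**-complete.

## 1 Introduction

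In Littlestone's model of on-line learning [10], a learner predicts the labels of examples one at a time and pays for each wrong prediction. The best worst-case bound a deterministic learner can achieve is the K-dimension of the concept class.

The complexity of computing this number has been studied for two representations. For incidence matrices there is a quasi-polynomial algorithm. Frances and Litman [5] showed that the problem is **LOGNP**-hard, and Manurangsi and Rubinstein [13] and Manurangsi [12] proved conditional inapproximability results. For circuits, Schaefer [17] showed that the problem is **PSPACE**-complete. His classes have exponentially large universes, and their definition contains the formula being evaluated. The hard classes of Blanc, Koch, Strassle and Tan [1], who base lower bounds for efficient on-line learners on **NP**-hardness, are likewise made for the reduction.

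These results leave room for the hope that familiar classes are easier. Unions of intervals, for instance, have an exact formula [3]. Or suppose that the concepts are halfspaces and that we are given a list of all examples that can occur. Consistency is then a linear program, and the VC dimension is the rank of a matrix.

We show that the K-dimension is **PSPACE**-complete even here, and even if each example has just two active features. The same holds for monotone disjunctions, for ideals of a partial order, and for rankings on a given list of pairs. We know of no earlier hardness result for the K-dimension of these families. Mistake bounds for rankings were studied by Goldman, Rivest and Schapire [8]. Pikhurko [15] proved **NP**-hardness for a game with the same moves as our ranking game but opposite goals: his questioner wants to finish early. The list of examples is part of the input throughout, so we claim nothing about halfspaces on the full Boolean cube.

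The proof shows more. Given a circuit that recognizes the concepts of a class over a listed universe, we construct a partial order whose ideals have the same K-dimension, up to a known additive term. For classes closed under complement we do the same with rankings and halfspaces. In the last section we locate the boundary of the hardness, in the manner of T. J. Schaefer's classification of satisfiability problems [18].

## 2 RESTRICTED K-DIMENSION

All universes are finite, and we identify a concept $c\subseteq U$ with its characteristic function. We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement. If $\eta$ is a partial labeling of $U$, then $\mathcal C|\eta$ consists of the concepts in $\mathcal C$ that agree with $\eta$.

**Definition 2.1** *We have $K(\mathcal C)\ge k$ if a questioner can adaptively ask about $k$ points so that, whatever labels an opponent returns, some concept in $\mathcal C$ agrees with all of them. Such a strategy is a* decision tree *of depth $k$ for $\mathcal C$.*

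For example, a chain of three elements has four downward closed subsets. Binary search gives a decision tree of depth two for this class, although no two points are shattered.

Learners are deterministic. For a learner $L$ and any $c:U\to\{0,1\}$, let $M(L,c)$ be the largest number of mistakes $L$ makes on a sequence labeled by $c$. The learners we construct make a prediction on every history and remember the labels they have seen, so $M(L,c)\le|U|$. We use three standard facts about nonempty classes [5, 10].

- $K(\mathcal C)=\min_L\max_{c\in\mathcal C}M(L,c)$.
- $K(\mathcal C)\le\log_2|\mathcal C|$.
- For classes on disjoint universes, the *product* $\{c\cup c':c\in\mathcal C,\ c'\in\mathcal C'\}$ has dimension $K(\mathcal C)+K(\mathcal C')$. (Stack the trees, and run the learners side by side.)

We consider four families of classes.

- *Ideals.* The description is a partial order $P$. The points are its elements, and the concepts are its downward closed subsets. The *height* of $P$ is the number of elements in a longest chain.
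- *Monotone disjunctions.* The description is a list $X\subseteq\{0,1\}^d$ of points. The concepts are the maps $x\mapsto\bigvee_{j\in J}x_j$ for $J\subseteq\{1,\dots,d\}$.
- *Rankings.* The description is a simple graph. The points are its edges, each written as an ordered pair. Every injective real function $w$ on the vertices gives the concept $(u,v)\mapsto[w(u)<w(v)]$. Thus the concepts are the acyclic orientations.
- *Halfspaces.* The description is a list $X\subseteq\{0,1\}^d$ of points. The concepts are the maps $x\mapsto[\lambda\cdot x\ge\theta]$ for $\lambda\in\mathbb R^d$ and $\theta\in\mathbb R$.

Each family gives a version of the following problem.

RESTRICTED K-DIMENSION

Instance: The description of a class $\mathcal C$ in the family, and a positive integer $k$.

Question: Does $\mathcal C$ have a decision tree of depth $k$?

**Theorem 2.2** RESTRICTED K-DIMENSION *is* **PSPACE**-*complete under polynomial-time many-one reductions for each of the following:*

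1. *ideals of partial orders of height at most three;*
2. *monotone disjunctions;*
3. *rankings on bipartite graphs;*
4. *halfspaces on Boolean vectors with exactly two ones.*

A learner is *optimal* for a family if, given the description of any class $\mathcal C$ in the family, it makes at most $K(\mathcal C)$ mistakes on every concept of $\mathcal C$. Frances and Litman [5] recover the dimension from an optimal learner by forming a union of classes. Such a union need not belong to our families, so the next result requires its own argument.

**Theorem 2.3** *An optimal deterministic learner for any of the four cases of Theorem 2.2 is* **PSPACE**-*hard. A polynomial-time reduction needs one of its predictions in cases 1 and 2, and two in cases 3 and 4.*

Both theorems are proved in Section 3. By the following lemma, only cases 1 and 3 need a hardness proof.

**Lemma 2.4** *Up to renaming points, the ideals of a partial order form a class of monotone disjunctions, and the rankings on a bipartite graph form a class of halfspaces on vectors with two ones. Here edges are written from the left side to the right side. Both translations take polynomial time.*

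**Proof** Represent $p\in P$ by the vector $([p\le q])_{q\in P}$. The disjunction over $J\subseteq P$ is true exactly on the ideal generated by $J$.

Represent an edge $(u,v)$ by the vector with ones in positions $u$ and $v$. Given $\lambda$ and $\theta$, put $w(u)=\theta/2-\lambda_u$ on the left and $w(v)=\lambda_v-\theta/2$ on the right. Then $\lambda_u+\lambda_v\ge\theta$ if and only if $w(u)\le w(v)$. By lowering $\theta$ slightly and then perturbing $\lambda$, we can make $w$ injective without changing any label. Conversely, every injective $w$ arises with $\theta=0$. ◇

The product argument of [17, Lemma 2.6] also carries over.

**Corollary 2.5** *For every fixed $\varepsilon>0$ and each case of Theorem 2.2, it is* **PSPACE**-*hard to compute the K-dimension within an additive error of $N^{1-\varepsilon}$, where $N$ is the number of points.*

**Proof** Given a partial order or bipartite graph whose class has $n$ points, take $t=\lceil(3n)^{1/\varepsilon}\rceil$ disjoint copies. This multiplies the dimension by $t$, and $(tn)^{1-\varepsilon}<t/2$. Rounding therefore recovers the exact value. Lemma 2.4 gives the other two cases. ◇

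## 3 RESTRICTED K-DIMENSION is complete for PSPACE

In our families we cannot simply remove unwanted concepts. Instead we add points on which those concepts are cheaper to learn, so that they no longer affect the worst case.

**Definition 3.1** *Let $\mathcal C$ be a nonempty class over $U$, and let $\mathcal D$ be a class over a superset of $U$. Then $\mathcal D$* simulates $\mathcal C$ with offset $a$ *if $K(\mathcal D)\le K(\mathcal C)+a$, and $K(\mathcal D|c)\ge a$ for every $c\in\mathcal C$.*

In this situation we can extend a decision tree for a subclass of $\mathcal C$ by attaching a tree for $\mathcal D|c$ at each leaf, where $c$ is a concept of the subclass consistent with that leaf. Hence, for every partial labeling $\eta$ of $U$ with $\mathcal C|\eta\ne\emptyset$,

$$K(\mathcal D|\eta)\ge K(\mathcal C|\eta)+a. \tag{1}$$

In particular $K(\mathcal D)=K(\mathcal C)+a$. It also follows that simulations compose, and that their offsets add.

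**Lemma 3.2 (Penalty)** *Let $\mathcal C$ be a nonempty class over $U$, and let $r=|U|$. Suppose that each element $\omega$ of a set $\Omega$ determines a labeling $\beta(\omega)$ of $U$ and a nonempty class $\mathcal G(\omega)$ over a fixed universe $W$. Suppose that a learner $L$ over $W$ and an integer $a$ satisfy the following conditions.*

1. *$M(L,g)\le a$ for all $\omega$ and all $g\in\mathcal G(\omega)$.*
2. *$M(L,g)\le a-1$ whenever $\beta(\omega)\notin\mathcal C$ and $g\in\mathcal G(\omega)$.*
3. *Every $c\in\mathcal C$ equals $\beta(\omega)$ for some $\omega$ with $K(\mathcal G(\omega))\ge a$.*

*Then the class*
$$\mathcal D=\{(\beta(\omega),g_1,\dots,g_r):\omega\in\Omega,\ g_1,\dots,g_r\in\mathcal G(\omega)\},$$
*over the disjoint union of $U$ and $r$ copies of $W$, simulates $\mathcal C$ with offset $ra$.*

**Proof** Run an optimal learner for $\mathcal C$ on $U$, and a separate copy of $L$ on each copy of $W$. If $\beta(\omega)\in\mathcal C$, there are at most $K(\mathcal C)+ra$ mistakes. Otherwise there are at most $|U|+r(a-1)=ra$. If $c$ and $\omega$ are as in condition 3, then $\mathcal D|c$ contains the product of $\{c\}$ and $r$ copies of $\mathcal G(\omega)$. So its dimension is at least $ra$. ◇

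The learner $L$ is not told $\omega$. This matters because the teacher may present the added points first. We now construct two gadgets with such learners, one for ideals and one for rankings.

Let $Q$ be the partial order on seven elements generated by
$$d_1<d_2<d_3,\qquad e_1<e_2<e_3<e_4,\qquad d_2<e_3.$$
Write $(i,j)$ for the set $\{d_1,\dots,d_i,e_1,\dots,e_j\}$. The ideals of $Q$ are the sixteen pairs with $0\le i\le3$ and $0\le j\le4$ in which $j\ge3$ implies $i\ge2$. The only ideal that contains $d_3$ and omits $e_1$ is $(3,0)$, which we call the *corner*.

**Lemma 3.3 (Staircase)** *The ideals of $Q$ have dimension 4. Those that contain $e_1$ and omit $d_3$ have dimension 3. There is a learner that makes at most 4 mistakes on the corner and at most 3 on every other ideal.*

**Proof** The two classes have sixteen and eight concepts, which gives the upper bounds on their dimensions.

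For the first lower bound, ask about $e_2$. If it is out, ask about $e_1$ and then find $i\in\{0,1,2,3\}$ by binary search. If it is in, ask about $e_3$. If $e_3$ is out, then $j=2$, and we again search for $i$. If $e_3$ is in, then $d_3$ and $e_4$ are shattered. Every branch has four questions.

In the second class $i\le2$ and $j\ge1$. Ask about $d_2$. If it is in, find $j\in\{1,2,3,4\}$ by binary search. If it is out, then $d_1$ and $e_2$ are shattered.

The fifteen ideals other than the corner have dimension at most 3. Follow an optimal learner for them as long as one of them agrees with the history, and afterwards predict according to the corner. On the corner, this learner makes at most three mistakes before the step that eliminates the last other ideal, at most one in that step, and none later. ◇

**Remark.** Requiring $d_3$ to be out, $e_1$ to be in, or both, leaves 11, 12 or 8 ideals, and the dimension is 3 each time. Rounding thus makes the gadget compute a conjunction: it is worth an extra mistake only when neither restriction applies.

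For rankings we use the Möbius ladder $\Lambda$ on $\mathbb Z_{10}$, with *rim edges* $\{i,i+1\}$ and *rungs* $\{i,i+5\}$. It is cubic and bipartite, and has 15 edges. Its only 4-cycles are the five *squares* $S_i=(i,i+1,i+6,i+5)$, indexed modulo 5. Each edge lies in at most two squares.

Let $O$ be the orientation in which rim edges go from even to odd vertices and rungs go from odd to even vertices. Every square is a directed cycle in $O$. This digraph is a known example in the study of feedback arc sets [9].

We need the planar form of the Lucchesi–Younger theorem [11]: *in a planar digraph, the least number of arcs meeting all directed cycles equals the largest number of arc-disjoint directed cycles.*

**Lemma 3.4 (Möbius ladder)** *Fix any orientation of $\Lambda$.*

1. *After any one rim arc is removed, at most two further deletions make it acyclic.*
2. *If two deletions do not suffice to make the whole orientation acyclic, then all five squares are directed cycles.*

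**Proof** Removing both rim edges of a square leaves an ordinary ladder, which can be drawn with all vertices on the outer face. One of the two edges can be put back in that face. So $\Lambda$ minus a rim edge is planar. Since all degrees are at most three, arc-disjoint cycles are vertex-disjoint, and three of them would need twelve vertices. The Lucchesi–Younger theorem gives the first claim.

For the second, fix a vertex $i$. Its in-degree or its out-degree is at most one, so one deletion destroys all directed cycles through it. Hence the planar digraph $\Lambda-i$ needs at least two deletions, and therefore contains two vertex-disjoint directed cycles. It is bipartite with nine vertices, so both cycles are squares. The only two disjoint squares that avoid $i$ are $S_{i+1}$ and $S_{i+3}$. As $i$ was arbitrary, every square is directed. ◇

Form a graph $H$ by splitting vertex $0$ of $\Lambda$ into three *terminals* $t_1,t_5,t_9$, where $t_i$ is adjacent only to $i$. We identify the edges of $H$ with those of $\Lambda$. Let $H'$ be any graph obtained by replacing each edge of $H$ with a path of length at least two. Given an assignment $\omega$ of distinct reals to the terminals, let $\mathcal R(\omega)$ be the class of orientations of $H'$ induced by injective extensions of $\omega$. Arcs point toward the larger value.

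**Lemma 3.5 (Betweenness)** *Suppose that $H'$ has $\ell$ edges.*

1. *If $\omega(t_5)$ lies between $\omega(t_1)$ and $\omega(t_9)$, then $K(\mathcal R(\omega))\ge\ell-2$.*
2. *There are learners $L^-$ and $L^+$ that each make at most $\ell-2$ mistakes on every $\mathcal R(\omega)$. Moreover, $L^-$ makes at most $\ell-3$ when $t_5$ is the lowest terminal, and $L^+$ makes at most $\ell-3$ when $t_5$ is the highest.*

**Proof** For part 1, we first claim that for every orientation of $H$, some injective extension of $\omega$ increases along at least 13 arcs. It suffices to find a linear order of the vertices that orders the terminals as $\omega$ does and has at most two backward arcs.

View the orientation as one of $\Lambda$. If two deletions make it acyclic, take a topological order of what remains, and replace $0$ by the three terminals in their prescribed order. Otherwise all squares are directed, by Lemma 3.4. The squares $S_4$ and $S_0$ share the rung at $0$, so the two rim arcs at $0$ both leave it or both enter it.

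Suppose that both leave. The lowest terminal is $t_1$ or $t_9$. Set aside its rim arc, and use Lemma 3.4 to make the rest acyclic with two deletions. Order the vertices as before, and then move the lowest terminal to the front. Its only arc now points forward, and the order of the terminals is unchanged. If both rim arcs enter $0$, do the same with the highest terminal and move it to the end. This proves the claim.

The questioner now asks about all but one edge on each of the 15 paths. He orients each edge of $H$ in the direction of the first answer on its path. Using the claim, he chooses an extension $w$ of $\omega$ to $H$ and a set $F$ of 13 arcs along which $w$ increases. He then asks about the remaining edge on each path of $F$. This makes $\ell-2$ questions.

To see that all answers are consistent, direct each of the two unasked edges against the first answer on its path. A path that is now directed from end to end belongs to an arc of $F$ and has that arc's direction, so we can interpolate $w$ along it. Any other path stays acyclic when we add an arc from its lower end to its higher end. Its inner vertices can therefore be given suitable values too. All values can be chosen distinct. This proves part 1.

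For part 2, let $L^-$ predict on every new edge the direction opposite to the one that $O$ gives its path. Let $w$ be the target. If $w$ decreases along an arc of $O$ in $H$, then at least one prediction on that path is correct.

The squares $S_1$ and $S_3$ are disjoint directed cycles of $O$ that avoid $0$. So there are always at least two decreasing arcs. In $H$ the squares $S_0$ and $S_4$ become the paths
$$t_1\to1\to6\to5\to t_5\qquad\text{and}\qquad t_9\to9\to4\to5\to t_5.$$
If $t_5$ is lowest, both paths contain a decreasing arc, as do $S_1$, $S_2$ and $S_3$. An arc lies in at most two squares, so there are at least three decreasing arcs. For $L^+$, reverse $O$. ◇

A class $\mathcal C$ over a listed universe $U$ is *specified* by a circuit $\varphi$ if
$$\mathcal C=\{c\in\{0,1\}^U:(\exists z)\,\varphi(c,z)\}.$$
By adding quantified variables, we may assume that $\varphi$ is a CNF formula with three distinct variables in each clause, and that every variable occurs in some clause. We write $Y\supseteq U$ for its set of variables.

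**Lemma 3.6** *From a circuit specifying a nonempty class $\mathcal C$, we can compute in polynomial time a partial order of height at most three whose ideals simulate $\mathcal C$, together with the offset.*

**Proof** We first ignore the height. For each clause, and each of the seven assignments $\tau$ to its variables that satisfy it, take a separate copy $Q_\tau$ of $Q$. Link this copy to the variables by putting $y<d_3$ when $\tau(y)=1$, and $e_1<y$ when $\tau(y)=0$.

Let $\Omega=\{0,1\}^Y$, and let $\beta$ be restriction to $U$. Let $\mathcal G_\tau(\omega)$ consist of the ideals of $Q_\tau$ that respect the links when $Y$ is labeled by $\omega$. If $\omega$ agrees with $\tau$, this class contains all sixteen ideals. Otherwise the links force $d_3$ out, or $e_1$ in, or both. The class then excludes the corner, but includes every ideal that contains $e_1$ and omits $d_3$.

By Lemma 3.3, the number $3+[\omega\text{ agrees with }\tau]$ is both a lower bound on $K(\mathcal G_\tau(\omega))$ and an upper bound on the mistakes of one fixed learner. Let $\mathcal G(\omega)$ be the product of the classes $\mathcal G_\tau(\omega)$, and run their learners side by side. If there are $q$ clauses, the bounds add up to $21q$ plus the number of clauses satisfied by $\omega$. Thus Lemma 3.2 applies with $a=22q$ and gives a class $\mathcal D$.

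Take $Y$ and $|U|$ copies of every $Q_\tau$, each with its links. These relations generate a partial order $P'$, since we can list all copies of $e_1$ first, then $Y$, and then the remaining elements in an order compatible with $Q$. The ideals of $P'$ are exactly the tuples $(\omega,g_1,\dots,g_{|U|})$ with $g_i\in\mathcal G(\omega)$. Delete the elements of $Y\setminus U$, keeping the induced order $P$. The ideals of $P$ are the restrictions of the ideals of $P'$, so they form the class $\mathcal D$.

To reduce the height, we apply Lemma 3.2 again, now to the class of ideals of $P$. Let $\Omega=\{0,1\}^P$, and let $\beta$ be the identity. Regard the elements of $P$ as an antichain. For each relation $p<p'$ of the old order, add a top element above both $p$ and $p'$, and a bottom element below $p'$. Let $\mathcal G(\omega)$ consist of the labelings of the new elements that extend $\omega$ to an ideal.

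The top element is free if $\omega(p)=\omega(p')=1$, and is forced out otherwise. The bottom element is free if $\omega(p')=0$, and is forced in otherwise. Hence exactly one of the two is free if $\omega(p)\ge\omega(p')$, and neither is free if not. So $\mathcal G(\omega)$ is a cube whose dimension is the number of old relations that $\omega$ respects. The learner that predicts 0 on tops and 1 on bottoms errs only on free elements. Lemma 3.2 therefore applies with $a$ equal to the number of old relations. The resulting class consists of the ideals of an order with three layers. Composing the two simulations finishes the proof. ◇

**Lemma 3.7** *From a circuit specifying a nonempty class $\mathcal C$ that is closed under complement, we can compute in polynomial time a bipartite graph whose rankings simulate $\mathcal C$, together with the offset.*

**Proof** We first translate $\varphi$ into betweenness constraints, following the idea of Opatrny [14]. Write $B(u,v,u')$ for the constraint that $v$ lies between $u$ and $u'$. Take vertices $o$ and $f$. For each $y\in Y$, take vertices $v_y$ and $v_{\neg y}$ with the constraint $B(v_y,o,v_{\neg y})$. For each clause $l_1\vee l_2\vee l_3$, take new vertices $u,u'$ with the constraints
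$$B(v_{l_1},u,v_{l_2}),\qquad B(u,u',v_{l_3}),\qquad B(u',o,f).$$

Call a literal true if its vertex and $f$ lie on opposite sides of $o$. If all three literals of a clause are false, the first two constraints put $u'$ on the side of $f$, and the third fails. If $l_1$ or $l_2$ is true, we can satisfy all three constraints by placing $u$ near its vertex and $u'$ near $u$. If $l_3$ is true, we place $u$ anywhere between $v_{l_1}$ and $v_{l_2}$, and $u'$ near $v_{l_3}$. Thus the solutions yield exactly the satisfying assignments of $\varphi$.

Let $\Omega$ be the set of all injective real functions on these vertices, and put $\beta(\omega)(y)=[\omega(o)<\omega(v_y)]$ for $y\in U$. For a solution $\omega$, this is the restriction to $U$ of its truth assignment or of the complementary assignment, depending on the side of $f$. Since $\mathcal C$ is closed under complement, $\beta$ maps the solutions onto $\mathcal C$.

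For each constraint attach two copies of $H'$, identifying $(t_1,t_5,t_9)$ with its three arguments. Let $\mathcal G(\omega)$ be the product of the classes $\mathcal R(\omega)$ of all these copies. Run $L^-$ on the first copy for each constraint, and $L^+$ on the second. Let $a$ be the sum of $\ell-2$ over all copies. By Lemma 3.5, this learner always makes at most $a$ mistakes, and at most $a-1$ if some constraint fails. If no constraint fails, then $K(\mathcal G(\omega))\ge a$. So Lemma 3.2 applies.

The resulting class is the class of rankings of a graph. This graph has an edge $(o,v_y)$ for each $y\in U$, and $|U|$ repetitions of every attached copy of $H'$. Indeed, the copies share only terminals, so their other vertices can be placed independently once $\omega$ is fixed. A small perturbation makes all values distinct.

Finally we choose the path lengths. Put $o$ on the left. Put all other vertices of the constraint system, and the vertices $1,\dots,9$ of every copy, on the right. Use paths of length three for edges of $H$ that end at $o$, and of length two elsewhere. The graph is then bipartite. ◇

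It remains to find a hard class over a universe of polynomial size. The construction in [17] enforces the order of the quantifiers by recording earlier moves in the names of the points, which needs exponentially many names. We use parities instead. A similar device appears in the Paired SAT game of Gledel, Oijid, Tavenas and Thomassé [7].

**Lemma 3.8** *Let $\Psi=(\exists x_1)(\forall y_1)\cdots(\exists x_n)(\forall y_n)\,\psi(x,y)$ with $\psi$ quantifier-free, and let $s=n(n+1)$. In polynomial time we can specify a class $\mathcal B$ on $2s+1$ points such that $\emptyset\in\mathcal B$ and $K(\mathcal B)=s+[\Psi]$.*

**Proof** For $1\le i\le j\le n$, place two *slots* in row $i$ and column $j$. There are $s$ slots. The points are the pairs $(\sigma,0)$ and $(\sigma,1)$ for every slot $\sigma$, and one further point $\star$.

Given $x\in\{0,1\}^n$ and an assignment $\rho$ of bits to the slots, let
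$$c_{x,\rho}=\{(\sigma,x_i):1\le i\le n,\ \sigma\text{ is in row }i,\ \rho(\sigma)=1\}.$$
Let $y_j(\rho)$ be the parity of $\rho$ on column $j$. The class $\mathcal B$ consists of all sets $c_{x,\rho}$, together with the sets $c_{x,\rho}\cup\{\star\}$ for which $\psi(x,y(\rho))$ holds. It is specified by quantifying over $x$ and $\rho$. The points $(\sigma,0)$ are shattered, and no concept has more than $s+1$ points. Hence $s\le K(\mathcal B)\le s+1$.

Suppose that $\Psi$ is true. The questioner goes through the rows in order and reads the answers as the bits of $\rho$. When he reaches row $i$, columns $1,\dots,i-1$ are complete, so he knows $y_1,\dots,y_{i-1}$. He chooses $x_i$ by a winning existential strategy, and asks about $(\sigma,x_i)$ for every slot in the row. At the end $\psi(x,y(\rho))$ holds, so he can also ask about $\star$. Thus $K(\mathcal B)=s+1$.

Suppose that $\Psi$ is false. Fix a winning universal strategy, which gives each $y_j$ as a function of $x_1,\dots,x_j$. We show how the opponent makes any $s+1$ questions end in inconsistency.

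She answers 1 on $\star$. When row $i$ is first visited, at a point $(\sigma,e)$, she answers 1 and sets $x_i=e$. If a point $(\sigma',1-x_i)$ of that row is asked later, she answers 1 and has won. She also wins if a question is repeated. We may therefore assume that the $s+1$ questions are, in some order, $\star$ and the points $(\sigma,x_i)$ for all rows $i$ and all slots $\sigma$ in row $i$.

On the remaining questions she answers 0, unless the slot is the last unasked slot of its column $j$. That column has two slots in each of the rows $1,\dots,j$. So all these rows, including the current one, have been visited earlier. Thus $x_1,\dots,x_j$ are set, and the rule for first visits does not apply. She chooses her answer so that the parity of the column is the value of $y_j$ prescribed by her strategy.

A concept consistent with all the answers would have the form $c_{x',\rho'}\cup\{\star\}$. The first answer in each row forces $x'=x$, and then $\rho'$ is the assignment of her answers. But $\psi$ is false for these values. So there is no such concept, and $K(\mathcal B)=s$. ◇

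To use Lemma 3.7 we need closure under complement. For a class $\mathcal C$ over $U$, replace each point $p$ by two points $p',p''$, and let
$$\mathcal C^\oplus=\{(c',c''):c'\oplus c''\in\mathcal C\}.$$
This class is closed under complement, and

$$K(\mathcal C^\oplus)=|U|+K(\mathcal C). \tag{2}$$

For the lower bound, ask about all points $p'$, and then follow a tree for $\mathcal C$ using the points $p''$. For the upper bound, guess on the first point seen from each pair. On the second, predict the parity of the pair with an optimal learner for $\mathcal C$.

**Proof of Theorem 2.2** In all four families, consistency of a labeled sample is in **NP**; for halfspaces it is a linear program. The game of Definition 2.1 is lost by the questioner if $k>|U|$, and otherwise has polynomial length. So the problem is in **PSPACE**.

For hardness, apply Lemma 3.6 to $\mathcal B$ and Lemma 3.7 to $\mathcal B^\oplus$. By Lemma 3.8 and equation (2), each resulting class has dimension $[\Psi]$ plus a number that we can compute. Lemma 2.4 supplies cases 2 and 4. ◇

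**Proof of Theorem 2.3** Let $b=[\Psi]$. We first specify a class $\mathcal A$ with a distinguished point $p$ such that

$$K(\mathcal A|p=b)=K(\mathcal A). \tag{3}$$

As in [5], we compare an even dimension with an odd one. Let $\mathcal E_1$ be the product of two copies of $\mathcal B$, and let $\mathcal E_0$ be the full cube on $2s+1$ points. Put $h=K(\mathcal E_b)$. Then $K(\mathcal E_{1-b})=h-1$.

Let $\mathcal E_i^*$ be the union of two copies of $\mathcal E_i$, where each copy has its own new marker point that belongs to all its concepts. The four copies have disjoint universes. By the disjoint union lemma [17, Lemma 3.1], $K(\mathcal E_i^*)=K(\mathcal E_i)+1$. With a new point $p$, put
$$\mathcal A=\mathcal E_0^*\cup\{c\cup\{p\}:c\in\mathcal E_1^*\}.$$
We can specify $\mathcal A$ in polynomial time without knowing $b$.

We have $K(\mathcal A|p=b)=h+1$. Now consider a learner that predicts $b$ at $p$ and 0 elsewhere until its first mistake, and plays optimally from then on. A mistake at $p$ leaves a class of dimension at most $h$. A mistake elsewhere identifies one of the four copies, and again leaves dimension at most $h$. So $K(\mathcal A)\le h+1$, which proves (3).

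Let $\mathcal D$ be the class of ideals that Lemma 3.6 constructs from $\mathcal A$. By (1) and (3), $K(\mathcal D|p=b)=K(\mathcal D)$. An optimal learner that is shown $p$ first must predict $b$, since otherwise it can be forced into $1+K(\mathcal D)$ mistakes.

For rankings, let $\mathcal D$ simulate $\mathcal A^\oplus$ as in Lemma 3.7. Show the learner $p'$, and return the label $e$ opposite to its prediction. Then show it $p''$. Let $\eta$ be the labeling $p'=e$, $p''=e\oplus b$. If $U$ is the universe of $\mathcal A$, the lower bound argument for (2) gives
$$K(\mathcal A^\oplus|\eta)\ge|U|-1+K(\mathcal A|p=b)=K(\mathcal A^\oplus)-1.$$
By (1), $K(\mathcal D|\eta)\ge K(\mathcal D)-1$. The learner has already made one mistake, so it must predict $e\oplus b$, which reveals $b$. Lemma 2.4 again covers the other two cases. ◇

## 4 Comparison between the representations

The ideals of an $N$-element order can be presented by a circuit in the sense of [17], with a generating set as the index of a concept and $\lceil\log_2N\rceil$ bits for a point. So Theorem 2.2 implies Schaefer's theorem, even with logarithmically many point inputs. If the concepts are listed as well as the points, we are back in the matrix model, where the problem takes quasi-polynomial time.

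In three of our families the VC dimension is computable in polynomial time. It is the width of the order for ideals, the size of a spanning forest for rankings, and the largest number of affinely independent examples for halfspaces. A class of VC dimension $v$ on $N$ points has at most $(N+1)^v$ concepts, so $v\le K\le v\log_2(N+1)$. In these families the K-dimension is therefore easy to approximate within a logarithmic factor.

The numerical restrictions in Theorem 2.2 are tight.

**Proposition 4.1** *The K-dimension is computable in polynomial time for halfspaces on Boolean vectors with at most one 1, and for ideals of partial orders of height at most two.*

**Proof** In the first case the examples are affinely independent, so the whole list is shattered. In the second case let $v$ be the width, which can be computed by bipartite matching. An antichain of size $v$ is shattered. By Dilworth's theorem [4], the order can be partitioned into $v$ chains. Each chain has at most three ideals and so can be learned with one mistake. Hence $K=v$. ◇

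Ideals are the solutions of a system of implications, so the problem is also **PSPACE**-complete for the solution sets of 2-CNF formulas and of Horn formulas. We finish by treating all Boolean constraints.

Fix a finite set $\Gamma$ of nonempty Boolean relations. A *$\Gamma$-formula* is a conjunction of constraints from $\Gamma\cup\{=\}$ in which some variables may be existentially quantified. It defines a class whose points are the free variables and whose concepts are the satisfying assignments. An empty class is a negative instance. An operation *preserves* $\Gamma$ if every relation in $\Gamma$ is closed under applying it coordinatewise.

**Theorem 4.2** *For classes given by $\Gamma$-formulas,* RESTRICTED K-DIMENSION *is*

1. *in* **P** *if $x\oplus y\oplus z$ preserves $\Gamma$;*
2. **NP**-*complete if it does not, but $x\wedge(y\vee\neg z)$ or $x\vee(y\wedge\neg z)$ preserves $\Gamma$;*
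3. **PSPACE**-*complete otherwise.*

We use two classical results. First, a nonempty relation is definable by a $\Gamma$-formula exactly when it is closed under all operations that preserve $\Gamma$ [6]. Second, if none of the three operations in the theorem preserves $\Gamma$, then either all operations preserving $\Gamma$ are monotone, or all of them depend on at most one argument. This is read from Post's classification of Boolean clones [16, 2].

**Proof** In case 1, a nonempty class is an affine space over the two-element field, and Gaussian elimination finds its dimension $v$. It has $2^v$ concepts and shatters some $v$ points, so $K=v$.

In case 2 we may assume, by exchanging 0 and 1, that $h(x,y,z)=x\wedge(y\vee\neg z)$ preserves $\Gamma$. Consider any nonempty class closed under $h$. *Reduce* it by deleting the constant points and keeping one point from each group of points that always have equal labels. This does not change the dimension.

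The reduced class is closed under intersection, because $h(c,c',c)=c\cap c'$. It therefore contains $\emptyset$. It is also closed under difference, because $h(c,\emptyset,c')=c\setminus c'$. The smallest concept containing a point $p$ must be $\{p\}$. Indeed, if it contained another point $p'$, we could remove $p'$ by intersecting with, or subtracting, a concept that separates $p$ from $p'$. It follows that the reduced class is closed under taking subsets. A largest concept is then shattered, and the learner that predicts 0 on new points shows that its size is the K-dimension.

So $K\ge k$ exactly when some set $S$ of $k$ points is shattered. By closure under intersection, this is certified by $k+1$ solutions whose traces on $S$ are $S$ and the sets $S\setminus\{p\}$. The problem is therefore in **NP**.

For hardness, take a relation in $\Gamma$ that is not affine. Its reduced form contains all singletons but is not a full cube. So it has a minimal nonmember $T$, with $|T|\ge2$. Its projection onto $T$ contains every tuple except the all-ones tuple. Identifying all but one of these coordinates defines $\neg x\vee\neg y$. We can thus define the independent sets of a graph, and the K-dimension of this class is the independence number.

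In case 3, membership in **PSPACE** follows as in Theorem 2.2. If all operations preserving $\Gamma$ are monotone, then implication is definable, and Theorem 2.2 gives hardness.

Otherwise all these operations depend on at most one argument. Then every relation that is closed under complement and contains both constant tuples is definable. Let $\varphi$ be a CNF formula specifying $\mathcal B^\oplus$, in the form fixed before Lemma 3.6. Introduce two quantified variables $f,g$. Replace each clause on $y_1,y_2,y_3$ by the following relation: either $y_1=y_2=y_3=f=g$, or else $f\ne g$ and $(y_1\oplus f,\,y_2\oplus f,\,y_3\oplus f)$ satisfies the clause. There are eight such relations, and each is definable.

The solutions with $f\ne g$ give the concepts of $\mathcal B^\oplus$ and their complements. Those with $f=g$ give the two constant concepts. All of these lie in $\mathcal B^\oplus$, since that class is closed under complement and $\emptyset\in\mathcal B$. So the formula defines exactly $\mathcal B^\oplus$, and hardness follows from Lemma 3.8 and equation (2). ◇

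## References

[1] Guy Blanc, Caleb Koch, Carmen Strassle, and Li-Yang Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[2] Elmar Böhler, Nadia Creignou, Steffen Reith, and Heribert Vollmer. Playing with Boolean blocks, part I. *SIGACT News*, 34(4):38–52, 2003.

[3] Miit Daga and Swarna Priya Ramu. How many mistakes does it take to learn an interval? Exact Littlestone dimensions of intervals and their unions. arXiv:2611.28727, 2026.

[4] Robert P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

[5] Moti Frances and Ami Litman. Optimal mistake bound learning is hard. *Information and Computation*, 144:66–82, 1998.

[6] David Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27:95–100, 1968.

[7] Valentin Gledel, Nacim Oijid, Sébastien Tavenas, and Stéphan Thomassé. On the complexity of Client-Waiter and Waiter-Client games. In *Proceedings of ICALP*, 2025.

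[8] Sally A. Goldman, Ronald L. Rivest, and Robert E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22:1006–1034, 1993.

[9] Martin Grötschel, Michael Jünger, and Gerhard Reinelt. On the acyclic subgraph polytope. *Mathematical Programming*, 33:28–42, 1985.

[10] Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[11] Cláudio L. Lucchesi and Daniel H. Younger. A minimax theorem for directed graphs. *Journal of the London Mathematical Society*, 17:369–374, 1978.

[12] Pasin Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. arXiv:2211.01443, 2022.

[13] Pasin Manurangsi and Aviad Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. arXiv:1705.09517, 2017.

[14] Jaroslav Opatrny. Total ordering problem. *SIAM Journal on Computing*, 8:111–114, 1979.

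[15] Oleg Pikhurko. Finding an unknown acyclic orientation of a given graph. *Combinatorics, Probability and Computing*, 19:121–131, 2010.

[16] Emil L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[17] Marcus Schaefer. Deciding the K-dimension is PSPACE-complete. In *Proceedings of the 15th IEEE Conference on Computational Complexity*, 2000.

[18] Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, pages 216–226, 1978.
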